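# What one slow trajectory determines in a stochastic multiscale model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective models of multiscale systems are often learned from one trajectory of a slow variable driven by a hidden fast one. The averaged equation suggests that such data determine the averaged drift and nothing more. We show that at finite scale separation both halves of this statement fail.

If the hidden force is Hölder continuous in time with exponent above $1/2$, one slow trajectory determines the entire space–time law of the force field. This holds in every dimension, under moment conditions, with no knowledge of the interaction kernel and no model for the fast dynamics. It also holds for fast Itô diffusions with unknown coefficients, provided the kernel is known and nonresonant.

The exponent $1/2$ is sharp. For every large scale parameter $n$ we construct two autonomous fast diffusions that mix at a rate of order $n$ and act through the same affine kernel. Their slow processes have exactly the same law, yet their averaged drifts differ by order $1/n$. No length of observation removes this error, and $1/n$ is its largest possible order.

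## 1 Introduction

A particle in a solvent and a tracer in a turbulent flow are both moved by force fields that fluctuate quickly and are not recorded. Stochastic averaging replaces such a field by its mean under the invariant distribution of the fast variables. The resulting equation is then fitted to the observed path.

Saha and Ganguly [13] carry out this program nonparametrically, by fitting a normalizing flow to the invariant distribution. They note that the reduced model sees this distribution only through the averaged drift, and so they take that drift as the identifiable target. The data, however, come from the multiscale system at a finite scale separation. This raises two questions that precede any choice of estimator. Do the data determine the averaged drift? Do they determine anything else about the hidden variables?

The difficulty is that the particle feels the field at only one point at a time, through noise. That point is itself correlated with the field.

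**Contributions:**

- We prove that the law of the slow path determines the law of the whole force field whenever the field has zero quadratic variation in time. The field need not be Markov, Gaussian, a gradient or finite dimensional.
- We prove the same for fields with nonzero quadratic variation, if that variation is deterministic and known, or if the kernel is known and nonresonant.
- We construct two fast diffusions, without feedback from the slow variable, whose slow paths have identical laws and whose averaged drifts differ by order $1/n$. We also show that this order is optimal.

## 2 Multiscale systems: Problem Setup

The slow process takes values in $\mathbb R^d$ and solves
$$dX_t=b(X_t,Y_t)\,dt+dW_t. \tag{1}$$
A constant invertible diffusion matrix reduces to this case by a linear change of variables. The model case for the hidden process is
$$dY_t=n\beta(Y_t)\,dt+\sqrt n\,\alpha(Y_t)\,d\widetilde W_t, \tag{2}$$
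but we assume (2) only where we say so.

A *system* is a kernel $b$ together with a stationary process $(X_t,Y_t)_{t\in\mathbb R}$ satisfying (1). We require $Y$ to be autonomous: for every $s$, the increments of $W$ after time $s$ are independent of $\sigma(Y_t,\ t\in\mathbb R;\ X_t,\ t\le s)$. Let $\pi_0$ be the law of $Y_0$. The *force field* and the *averaged drift* are
$$F_t(x)=b(x,Y_t),\qquad \bar b(x)=\int b(x,y)\,\pi_0(dy)=\mathbb E F_0(x).$$

**Goal:** We want to know which features of the law of $F$ are determined by the law of $X$. If $X$ is ergodic, its law is the almost sure limit of time averages along one path. These features are then exactly what one infinitely long trajectory reveals.

## 3 Methodology

**The force field and its roughness:** Let $\mathcal C$ be the Polish space of fields for which $F$ and $\nabla_xF$ are jointly continuous, with locally uniform convergence of both. Define
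$$U_t(x)=\int_0^1F_t(rx)\cdot x\,dr,\qquad V_t(x)=\tfrac12|F_t(x)|^2+\tfrac12\operatorname{div}F_t(x).$$
We write $U(x,y)$ and $V(x,y)$ for the same expressions formed from $b(\cdot,y)$. Let $t_k=k2^{-N}$, let $\Delta_k$ denote the increment over $[t_k,t_{k+1}]$, and put
$$Q^N_t(x,x')=\sum_{0\le t_k<t}\Delta_kU(x)\,\Delta_kU(x').$$

**Assumption 3.1.**

(i) Almost surely $F\in\mathcal C$, and $\sup_{0\le t\le1}\big(|F_t(0)|+\sup_x\|\nabla F_t(x)\|\big)$ has all exponential moments.

(ii) For all $x,x'$ and dyadic $t\ge0$, the variable $Q^N_t(x,x')$ converges in probability to a limit $Q_t(x,x')$. Moreover, $\limsup_N\mathbb E e^{\lambda Q_t^N(x,x)}<\infty$ for every $\lambda>0$.

Call a random variable $\xi$ sub-Gaussian if $\mathbb Ee^{c\xi^2}<\infty$ for some $c>0$. Appendix A.1 checks that (ii) holds in the following two cases.

- Each $U_\cdot(x)$ is Hölder on $[0,1]$, with exponent above $1/2$ and a sub-Gaussian Hölder constant. Then $Q=0$.
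- Each $U_\cdot(x)$ is an Itô process with a bounded diffusion coefficient and a stationary sub-Gaussian drift. Then $Q=0$ if the diffusion coefficients vanish.

Now let $b$ and $\nabla_xb$ be continuous on $\mathbb R^d\times\mathbb R^{d'}$. Let $\mathcal N$ be the linear span of the constant $1$, the differences $U(\cdot,y)-U(\cdot,y')$, and the products of two such differences. We call $b$ *nonresonant* if, whenever $b(\cdot,y)\ne b(\cdot,y')$, some finitely supported signed measure annihilates $\mathcal N$ but not $V(\cdot,y)-V(\cdot,y')$. This condition involves the kernel alone. Section 4 gives two families of examples.

**Theorem 3.2 (The slow path determines the force field).** *Consider two systems that satisfy Assumption 3.1 and whose slow processes have the same law. Suppose that one of the following holds.*

*(a) Both have $Q=0$, or more generally the same deterministic $Q$. Their kernels and hidden state spaces may differ.*

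*(b) Both have the same nonresonant kernel. Their processes $Q$ may be random and different.*

*Then the two force fields have the same law on $\mathcal C$, and so the averaged drifts agree. If the systems share a kernel and $y\mapsto b(\cdot,y)$ is injective on $\mathbb R^{d'}$, then the hidden processes have the same finite-dimensional distributions. In particular, they have the same $\pi_0$.*

The proof, given in the appendix, has three steps.

1. The finite-dimensional densities of $X$ yield the mean of the exponentiated Onsager–Machlup action [6] along any path.
2. Paths that switch rapidly among several points turn this mean into a Laplace transform. The switching produces a correction involving $Q$, which is where the exponent $1/2$ enters. In case (a), the transform gives the joint law of $\operatorname{curl}F$ and a time-integrated form of $\partial_tF+\nabla V$. These are the reciprocal characteristics, which describe the bridges of a diffusion [3, 12].
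3. Many drifts have the same bridges, but stationarity selects one. This step is in the spirit of Sinai's uniqueness theorem for the forced Burgers equation [14]. Its proof adapts the monotonicity computation of Lasry and Lions [8].

Existing work on multiscale estimation studies the bias of particular estimators as $n\to\infty$ [11, 10, 1]. The closest analogue of Theorem 3.2 that we know is due to Adelman and Enriquez [2]. They recover the law of a static i.i.d. environment from one random walk, using repeated visits to the same site. Here the environment changes in time, so no value of it is sampled twice.

**A note about the learning problem:** For $b(x,y)=b_0(x)y$ with scalar $y$, the reduced model retains only the mean of $\pi_0$ [13]. At finite $n$, the first step above already recovers all of $\pi_0$, provided $b_0\not\equiv0$. See the remark after Lemma A.2.

### 3.1 Estimation procedure

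Given $X$ on $[0,T]$, form the empirical law $\widehat m_T=T^{-1}\int_0^T\delta_{X((t+\cdot)\wedge T)}\,dt$ on $C([0,\infty),\mathbb R^d)$. Let $\mathcal K$ be a weakly compact set of laws of $(F,X)$. Suppose that its members come from systems satisfying Assumption 3.1, and that any two of them satisfy (a) or (b). Choose $\widehat P_T\in\mathcal K$ whose $X$-marginal is closest to $\widehat m_T$ in the Prokhorov metric.

**Corollary 3.3.** *If the true law lies in $\mathcal K$ and $X$ is ergodic, then almost surely the $F$-marginal of $\widehat P_T$ converges weakly to the true law of $F$.*

Indeed, $\widehat m_T$ converges to the law of $X$ by the ergodic theorem. Every limit point of $\widehat P_T$ therefore has the correct $X$-marginal, and Theorem 3.2 applies.

### 3.2 An exact barrier for the averaged drift

Without scale separation, nonidentifiability is easy to produce. Take $dX=(-aX+Y)dt+dW$ and $dY=-cY\,dt+\sqrt{s-c^2}\,d\widetilde W$, with $a,c>0$ and $s>\max(a^2,c^2)$. The spectral density of $X$ is symmetric in $a$ and $c$. That ambiguity merely exchanges the slow and fast rates.

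Falasca [4] gives two nonlinear systems with separated scales and the same slow law, and reviews earlier linear examples. In his systems the slow variable feeds back on the fast ones, and the two averaged equations coincide.

The next theorem shows that the averaged equation itself can be undetermined. This happens even without feedback and under the uniform mixing condition
$$\sup_y\big\|\mathbb P(Y_t\in\cdot\mid Y_0=y)-\pi_0\big\|_{TV}\le Me^{-nt/M},\qquad t\ge0. \tag{3}$$

**Theorem 3.4 (Identical slow laws with different averaged drifts).** *Let $d=1$ and $b(x,y)=y_1x+y_2$. There are constants $M,n_0,\bar\lambda>0$ and numbers $c_n\to c>0$ such that, for every $n\ge n_0$, there are two ergodic systems $(X^\pm,Y^\pm)$ with the following properties.*

*(i) Each $Y^\pm$ is a diffusion of the form (2) on a closed submanifold of $\mathbb R^7$, with continuous coefficients and pathwise uniqueness. Condition (3) and Assumption 3.1 hold, and $\mathbb E|X_0^\pm|^2+\mathbb E|Y_0^\pm|^2\le M$.*

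*(ii) The processes $X^+$ and $X^-$ have the same law on $C(\mathbb R,\mathbb R)$.*

*(iii) The averaged drifts are $\bar b^\pm(x)=-\bar\lambda x\pm c_n/n$.*

In this construction the noise in (2) is degenerate, and $\alpha,\beta$ depend on $n$ through a regular perturbation in $1/n$. The forces are Hölder in time with every exponent below $1/2$. So the threshold $1/2$ in Theorem 3.2(a) cannot be lowered, and nonresonance cannot be dropped from (b).

A standard first-order averaging argument shows that the gap cannot be of larger order.

**Proposition 3.5.** *Let $B\subset\mathbb R^d$ be a ball. Consider two systems with the same slow law. In each, suppose that $Y$ is Markov for the filtration of $(X,Y)$, that (3) holds, and that $\int\|b(\cdot,y)\|^2_{C^2(B)}\pi_0(dy)\le M$. Then, for every $C^2$ vector field $\phi$ supported in $B$,*
$$\big|\mathbb E\,\phi(X_0)\cdot(\bar b-\bar b')(X_0)\big|\le C(d,M)\,\|\phi\|_{C^2}/n .$$

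The systems of Theorem 3.4 attain this order for a fixed bump function $\phi$, because the second moments of $X_0^\pm$ are bounded uniformly in $n$.

### 3.3 Uncertainty quantification

Every statistic of the slow path has the same distribution in the two systems of Theorem 3.4. Hence every estimator $\widehat b$ of $\bar b(0)$ satisfies
$$\max_\pm\mathbb E^\pm|\widehat b-\bar b^\pm(0)|\ge c_n/n,$$
even if it uses an infinite trajectory and knows both $b$ and $n$. Likewise, an interval with coverage $1-p$ in both systems has length at least $2c_n/n$ with probability at least $1-2p$. Credible bands that shrink to zero as $T\to\infty$ therefore cannot keep a coverage above $1/2$ over this class.

## 4 Examples

**Tagged particle in a kinetic solvent:** Let
$$b(x,y)=-x-\sum_{i=1}^N\nabla\Phi(x-q_i).$$
Here $\Phi\ne0$ is known, integrable and $C^2$, with bounded first and second derivatives. Suppose that the solvent positions $q_i$ have velocities with a Gaussian stationary law. This includes Newtonian and underdamped Langevin dynamics in equilibrium, with unknown interactions. Then $Q=0$.

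The function $b(\cdot,y)$ determines $\sum_i\delta_{q_i}$. Indeed, the Fourier transform of that measure is entire, and $\widehat\Phi$ is nonzero on an open set. So the tagged particle determines $N$, the full law of the unlabelled solvent configuration, and all its time correlations. The averaged drift depends only on the mean particle density.

**Periodic landscape in a trap:** Let $b(x,y)=-x+\nabla_x\phi(x,y)$, where $\phi$ is smooth and $\mathbb Z^d$-periodic in $x$. Every element of $\mathcal N$ is periodic, so $\delta_{x+e_i}-\delta_x$ annihilates $\mathcal N$. This measure sends $V(\cdot,y)$ to $-\partial_i\phi(x,y)$ plus a term independent of $y$. Every such kernel is therefore nonresonant. Theorem 3.2(b) then covers fast diffusions (2) satisfying Assumption 3.1, with $\alpha$, $\beta$ and $n$ all unknown.

**Separable kernels:** Let $b(x,y)=b_0(x)+\sum_{i=1}^rg_i(y)b_i(x)$, and put $u_i(x)=\int_0^1b_i(sx)\cdot x\,ds$. Expanding $V$ shows that $b$ is nonresonant if the $r$ functions $b_0\cdot b_i+\frac12\operatorname{div}b_i$ are linearly independent modulo the finite-dimensional space
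$$\operatorname{span}\{1,\ u_i,\ u_iu_j,\ b_i\cdot b_j:\ 1\le i,j\le r\}.$$

## 5 Conclusion

What a slow trajectory determines depends on the time regularity of the hidden force. Above Brownian regularity it determines the whole law of the force field. At Brownian regularity it still does so for known nonresonant kernels. In general, however, it need not determine the averaged drift beyond order $1/n$.

Two questions remain open. We give no rates in Corollary 3.3. We also do not decide identifiability for uniformly elliptic fast diffusions acting through a general resonant kernel, such as an overdamped solvent with Gaussian pair interactions.

## A Theoretical details and results

### A.1 Preliminaries

We first check the two criteria for Assumption 3.1(ii). Put $\delta=2^{-N}$.

If $U_\cdot(x)$ has Hölder exponent $\gamma>1/2$ and constant $H$, then $Q_1^N(x,x)\le H^2\delta^{2\gamma-1}$. This gives the claim for $t\le1$. Stationarity and Hölder's inequality extend it to all $t$.

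In the Itô case, write $U_t(x)=U_0(x)+A_t+M_t$ with $d\langle M\rangle_t\le C\,dt$. Convergence of $Q^N$ is standard. The exponential bound follows from
$$\sum_k(\Delta_kA)^2\le\delta\int_0^t\dot A_s^2\,ds,\qquad \mathbb E\big[e^{\lambda(\Delta_kM)^2}\mid\mathcal F_{t_k}\big]\le(1-2\lambda C\delta)^{-1/2},$$
together with Jensen's inequality and Cauchy–Schwarz.

We will use the following *factorization fact*. Let $f$ be a Borel map between standard Borel spaces, and let $g$ be a real Borel function that is constant on the fibres of $f$. Then $g$ is a Borel function of $f$. To see this, apply Lusin's separation theorem [7, Theorem 14.7] to the disjoint analytic sets $f(\{g\le c\})$ and $f(\{g>c\})$.

### A.2 Recovering the action functional

Fix $T>0$ and let
$$K=\sup_{-1\le t\le T}\Big(|F_t(0)|+\sup_x\|\nabla F_t(x)\|\Big).$$
By stationarity, $K$ has all exponential moments. Note that $-V_t\le dK/2$. Let $\varphi_\delta$ be the $N(0,\delta I)$ density.

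**Lemma A.1.** *Fix $F\in\mathcal C$ with $K<\infty$. On $[-1,T]$, the diffusion with drift $F$ has a positive transition density $p^F(s,x;s+\delta,z)$ that is continuous in $(x,z)$, and*
$$p^F\le(2\pi\delta)^{-d/2}e^{C_dK\delta}. \tag{4}$$
*For every $L$, uniformly in $s$, in $x$ in a compact set and in $|z-x|\le L\delta$,*
$$\log\frac{p^F(s,x;s+\delta,z)}{\varphi_\delta(z-x)}=F_s(x)\cdot(z-x)-\delta V_s(x)+o(\delta). \tag{5}$$

*Proof.* Shift time so that $s=0$. Write $W_r=B^\circ_r+rw/\delta$, where the Brownian bridge $B^\circ$ is independent of $w\sim\varphi_\delta$. For fixed $B^\circ$, the matrix $J_r=\partial X_r/\partial w$ satisfies
$$J_r=\frac r\delta I+\int_0^r\nabla F_u(X_u)J_u\,du,\qquad \Big\|J_r-\frac r\delta I\Big\|\le K\delta e^{K\delta}.$$
If $K\delta\le1/4$, the last bound is below $1/2$. Then $w\mapsto X_\delta$ is a $C^1$ diffeomorphism of $\mathbb R^d$. If $w^*$ denotes the preimage of $z$, then
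$$p^F(0,x;\delta,z)=\mathbb E\big[\varphi_\delta(w^*)/\det J_\delta(w^*)\big]. \tag{6}$$
This gives positivity, continuity and (4). If $K\delta>1/4$, apply Chapman–Kolmogorov with a last step of length $1/(4K)$, and use $(4K\delta)^{d/2}\le e^{2dK\delta}$.

For (5), consider the path with $w=w^*$ and put $D=\int_0^\delta F_r(X_r)\,dr$. Then $w^*=z-x-D$, and
$$X_r-x=B_r^\circ+\frac r\delta(z-x-D)+\int_0^rF_u(X_u)\,du.$$
Hence $\sup_r|X_r-x|\le2\sup_r|B_r^\circ|+C\delta$ for small $\delta$. It follows that
$$D=\delta\big(F_0(x)+e_1\big),\qquad J_\delta=I+\frac\delta2\big(\nabla F_0(x)+e_2\big),$$
where $e_1,e_2\to0$ in every $L^p$, with the stated uniformity.

The logarithm of the integrand in (6), after division by $\varphi_\delta(z-x)$, is
$$G=\frac{(z-x)\cdot D}\delta-\frac{|D|^2}{2\delta}-\log\det J_\delta=F_0(x)\cdot(z-x)-\delta V_0(x)+o_{L^2}(\delta).$$
Also $G\le|z-x|^2/(2\delta)+C\delta\le C'\delta$. Therefore $\mathbb Ee^G=1+\mathbb EG+O(\delta^2)$, which proves (5). ∎

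Given $F$, the process $X$ is Markov with transition density $p^F$. In particular, $X_0$ has the conditional density
$$\rho(x)=\int p^F(-1,x';0,x)\,\mathbb P(X_{-1}\in dx'\mid F).$$
This density is continuous, and $0<\rho\le e^{C_dK}$.

Call a quantity *determined* if it has the same value in any two systems that satisfy Assumption 3.1 and have the same slow law.

A *generalized path* $\gamma$ on $[0,T]$ is at rest except at finitely many times. At each of these times $t$ it runs instantaneously along a polygon. Its action $S(\gamma)$ is the sum of the line integrals of $F_t$ along these polygons, minus $\int_0^TV_t(\gamma_t)\,dt$. Put $\Omega_t^{ij}=\partial_iF_t^j-\partial_jF_t^i$.

**Lemma A.2.** *Let $\gamma$ be a generalized path starting at $x$. Let $\ell$ be a finite real linear combination of values $\Omega^{ij}_t(z)$, with $t\in[0,T]$ and $z\in\mathbb R^d$. Then $\mathbb E[\rho(x)e^{S(\gamma)+\ell}]$ is determined.*

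*Proof.* First let $\gamma$ be Lipschitz, with $S(\gamma)=\int_0^T\big(F_t(\gamma_t)\cdot\dot\gamma_t-V_t(\gamma_t)\big)dt$. On a uniform grid $(s_k)$ of mesh $\delta$, the joint density of $X$ is
$$\mathbb E\Big[\rho(x_0)\prod_kp^F(s_k,x_k;s_{k+1},x_{k+1})\Big].$$
By (4) it is continuous, so it is determined at every point. Evaluate it at $x_k=\gamma_{s_k}$ and divide by $\prod_k\varphi_\delta(x_{k+1}-x_k)$.

By (5), the integrand tends to $\rho(x)e^{S(\gamma)}$ as $\delta\to0$. By (4), it is at most $\exp(CK+\frac12\int|\dot\gamma|^2)$. Dominated convergence shows that $\mathbb E[\rho(x)e^{S(\gamma)}]$ is determined.

A generalized path is approximated by running its polygons in short time intervals. The approximations have fixed length and range, so their actions converge and are at most $CK$. This proves the lemma for $\ell=0$.

To add $\lambda\Omega_t^{ij}(z)$ to the action, insert a detour at time $t$. Go to $z$, run $\lfloor|\lambda|/h^2\rfloor$ times around a suitably oriented square of side $h$ in the $(i,j)$-plane, and return by the same route. By Green's theorem, the added action is bounded by $2|\lambda|K$ and tends to $\lambda\Omega_t^{ij}(z)$ as $h\to0$. Dominated convergence applies again. ∎

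*Remark.* Let $b(x,y)=b_0(x)y$ with $b_0\not\equiv0$. Take one polygon from $x$ at time $0$, and let $T\to0$. Then $\mathbb E[\rho(x)e^{\lambda Y_0}]$ is determined for an interval of values of $\lambda$. Uniqueness of Laplace transforms, followed by integration over $x$, recovers $\pi_0$.

### A.3 Rapid switching and the reciprocal characteristics

From now on $T$ is an integer. Define
$$R_t(x)=U_0(x)-U_t(x)-\int_0^t\big(V_s(x)-V_s(0)\big)ds,$$
$$\Lambda^F(x,z)=U_T(z)-U_0(x)-\int_0^TV_t(0)\,dt,\qquad w(x,z)=\rho(x)e^{\Lambda^F(x,z)}.$$
Fix points $x_1,\dots,x_J$. Let $m_1,\dots,m_J$ be nonnegative right-continuous step functions on $[0,T]$, with dyadic jump times and $\sum_jm_j\le1$. Put
$$\mathcal E(m)=\sum_j\int_0^T m_j\,dR(x_j)+\frac12\sum_j\int_0^T m_j\,dQ(x_j,x_j)-\frac12\sum_{i,j}\int_0^T m_im_j\,dQ(x_i,x_j).$$
All these integrals are finite sums.

**Lemma A.3.** *The quantity $\mathbb E[w(x,z)e^{\ell+\mathcal E(m)}]$ is finite and determined.*

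*Proof.* Consider the path that goes straight from $x$ to $0$ at time $0$, rests there, and goes straight to $z$ at time $T$. Its action is $\Lambda^F(x,z)$. A straight excursion from $0$ to $x_j$ that leaves at time $t_k$ and returns at time $t_{k+1}$ adds $\Delta_kR(x_j)$ to the action.

Set $x_0=0$ and $m_0=1-\sum_{j\ge1}m_j$. Independently for each $k$, choose the excursion to $x_j$ with probability $m_j(t_k)$. Averaging Lemma A.2 over these choices shows that $\mathbb E[we^\ell\Pi_N]$ is determined, where
$$\Pi_N=\prod_k\sum_{j=0}^Jm_j(t_k)e^{\Delta_kR(x_j)}.$$

For a probability vector $m$,
$$\log\sum_jm_je^{r_j}=m\cdot r+\frac12\Big(\sum_jm_jr_j^2-(m\cdot r)^2\Big)+O(|r|^3).$$
The process $R+U$ is $C^1$ in time, and $U$ is continuous. Assumption 3.1(ii) therefore gives $\log\Pi_N\to\mathcal E(m)$ in probability.

It remains to show uniform integrability. Distribute the factor $e^{-\int V_t(0)dt}$ of $w$ among the cells, and use $-V\le dK/2$. Then apply Hoeffding's bound $\log\sum_jm_je^{r_j}\le m\cdot r+|r|^2/2$ with $r_j=-\Delta_kU(x_j)$. For large $N$, the linear terms telescope to a fixed finite number of values of $U$. Hence
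$$we^\ell\Pi_N\le\exp\Big(CK+\frac12\sum_jQ_T^N(x_j,x_j)\Big), \tag{7}$$
with $C$ independent of $N$. The right side is bounded in $L^2$ for large $N$, so we may pass to the limit. ∎

Let $\mathcal I_T(F)$ be the restriction of $(R,\Omega)$ to $[0,T]\times\mathbb R^d$, and put
$$q^F(x,z)=p^F(0,x;T,z)\,e^{-\Lambda^F(x,z)}.$$
Then
$$\iint q^F(x,z)\,w(x,z)\,dx\,dz=1\quad\text{almost surely}. \tag{8}$$
The next lemma is a form of the classical statement about reciprocal characteristics [3, 12] that needs no time derivative of $F$.

**Lemma A.4.** *Let $F,F'\in\mathcal C$ both have $K<\infty$, and suppose that $\mathcal I_T(F)=\mathcal I_T(F')$. Then $F'-F=\nabla H$ on $[0,T]\times\mathbb R^d$, where $H\in C^{1,2}$ satisfies*
$$\partial_tH+\tfrac12\Delta H+F\cdot\nabla H+\tfrac12|\nabla H|^2=0. \tag{9}$$
*Moreover, $q^F=q^{F'}$.*

*Proof.* Put
$$H_t(x)=U'_t(x)-U_t(x)-\int_0^t\big(V_s'(0)-V_s(0)\big)ds.$$
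Since $F'-F$ is curl free, it equals $\nabla H$. The equality $R=R'$ says that $H_t-H_0=-\int_0^t(V'_s-V_s)\,ds$. This gives the regularity in time, and also (9).

Let $X$ have drift $F$ and start at $x$. By (9) and Itô's formula, the Girsanov density for changing the drift to $F'$ is $\exp(H_T(X_T)-H_0(x))$. Girsanov's theorem applies after stopping at exits from balls, and the stopping can be removed because neither diffusion explodes. Thus $p^{F'}=e^{H_T(z)-H_0(x)}p^F$. Finally, $H_T(z)-H_0(x)=\Lambda^{F'}(x,z)-\Lambda^F(x,z)$. ∎

### A.4 Proof of Theorem 3.2

**Case (a).** The terms of $\mathcal E(m)$ that contain $Q$ are the same constants in both systems, so we may remove them. Lemma A.3 then gives a joint Laplace transform under the finite measure $w(x,z)\,d\mathbb P$. It is the transform of any finite family of dyadic increments of $R$ and values of $\Omega$, and it is given on a set with nonempty interior. Uniqueness of Laplace transforms and continuity show that the law of $\mathcal I_T$ under $w(x,z)\,d\mathbb P$ is the same in both systems.

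By Lemma A.4 and the factorization fact, $q^F(x,z)$ is a Borel function of $\mathcal I_T(F)$. So for every bounded Borel $f\ge0$, the two systems give the same value to
$$\mathbb E\big[f(\mathcal I_T)\,q^F(x,z)\,w(x,z)\big].$$
Integrating over $x,z$ and using (8) shows that $\mathcal I_T$ has the same law under $\mathbb P$ in both. By stationarity, so does
$$\mathcal I=\big((R_t-R_s)_{s,t\in\mathbb R},\ (\Omega_t)_{t\in\mathbb R}\big).$$

Now couple the two systems. First draw $\mathcal I$, and then draw $(F,X)$ and $(F',X')$ independently from their conditional laws given $\mathcal I$. This is the relatively independent joining [5]. It is stationary because $F\mapsto\mathcal I$ commutes with time shifts. Given $(F,F')$, the processes $X$ and $X'$ are independent diffusions with drifts $F$ and $F'$.

Lemma A.4 gives $F'-F=\nabla H$ for $t\ge0$. Set
$$D_t=H_t(X'_t)-H_t(X_t).$$
This is the line integral of $F'_t-F_t$ from $X_t$ to $X_t'$, so it is stationary. By (9), the drift of $H_t(X_t)$ is $-\frac12|\nabla H|^2$, and the drift of $H_t(X_t')$ is $+\frac12|\nabla H|^2$. Therefore
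$$D_t-D_0=\tfrac12A_t+M_t,\qquad A_t=\int_0^t\big(|\nabla H_s(X_s)|^2+|\nabla H_s(X'_s)|^2\big)ds,$$
where $M$ is a continuous local martingale with $\langle M\rangle=A$.

On $\{A_\infty=\infty\}$ we have $M_t/A_t\to0$, and hence $D_t\to\infty$. A stationary real process tends to infinity with probability zero, so $A_\infty<\infty$ almost surely. The variables $A_{k+1}-A_k$ are identically distributed and tend to zero, so they vanish.

By continuity, $F_0(X_0)=F'_0(X_0)$. Given $(F,F')$, the variable $X_0$ has a positive density, so $F_0=F_0'$ everywhere. Stationarity and continuity now give $F=F'$ almost surely.

**Case (b).** Let $\mu^1,\dots,\mu^r$ be finitely supported signed measures that annihilate $\mathcal N$, and put $\psi_i(y)=\int V(x,y)\,\mu^i(dx)$. Let $x_1,\dots,x_J$ be their nonzero support points, and write $\mu^i_j=\mu^i(\{x_j\})$. The definition of $\mathcal N$ and the identity $U_t(0)=0$ give
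$$\sum_j\mu_j^iR_t(x_j)=-\int_0^t\psi_i(Y_s)\,ds,\qquad \sum_j\mu^i_jQ_t(x_j,x_j)=\sum_j\mu^i_jQ_t(x_j,x_l)=0$$
for every $l$. The last two identities hold first for $Q^N$ and then in the limit.

Take $m^0=(\epsilon,\dots,\epsilon)$ with $0<\epsilon<1/J$. For all sufficiently small dyadic step functions $f_i$,
$$\mathcal E\Big(m^0+\sum_if_i\mu^i\Big)=\mathcal E(m^0)-\sum_i\int_0^Tf_i(t)\,\psi_i(Y_t)\,dt.$$
By Lemma A.3, the continuous processes $\psi_i(Y_t)$ have the same joint law in both systems under $we^{\mathcal E(m^0)}d\mathbb P$. Now let $\epsilon\to0$. The limit of (7) is a dominating function independent of $\epsilon$, and it is integrable by Fatou's lemma. So these processes have the same joint law under $w\,d\mathbb P$.

By nonresonance, open sets of the form $\{(y,y'):\psi(y)\ne\psi(y')\}$ cover $\{(y,y'):b(\cdot,y)\ne b(\cdot,y')\}$. Countably many of them suffice. By the factorization fact, each $b(x,y)$ is then a Borel function of the corresponding sequence $(\psi_i(y))_{i\ge1}$.

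Hence $F|_{[0,T]}$ has the same law under $w(x,z)\,d\mathbb P$ in both systems. Multiply by $q^F(x,z)$, integrate using (8), and apply stationarity. This gives equality of the laws of $F$.

The last assertion of the theorem follows from the factorization fact applied to the injective map $y\mapsto b(\cdot,y)$. ∎

### A.5 Proof of Theorem 3.4

The construction rests on a rotation. Let $Z$ be a rotation-invariant complex random variable. For every real $\zeta$, the variables $(\zeta-i)Z$ and $(\zeta+i)Z$ have the same law. A similar loss of information is known for random coefficient regressions that share a regressor [9]. We realize it with autonomous fast diffusions.

**Step 1: The fast process.** Put $\epsilon=1/n$. A clock $\theta$ runs on the circle $\mathbb R/8\mathbb Z$. Fix the following smooth functions on the circle.

- The function $\chi$ takes values in $[0,1]$, is supported in $(0,3)$, and equals $1$ on $[1,2]$.
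- The function $\lambda$ takes values in $[0,1]$, vanishes on $[0,3]$, and equals $1$ on $[4,7]$.
- The functions $g_1,g_2,g_3\ge0$ are positive exactly on $(4,5)$, $(5,6)$ and $(6,7)$ respectively, with $\int g_1=4$ and $\int g_3^2=1$.
- The function $\phi$ equals $e^{2\pi ih}-1$ on $[1,2]$ and vanishes elsewhere. Here $h$ increases from $0$ to $1$ and is constant near both endpoints.

The remaining state is $z=(\xi,\eta)\in\mathbb C\times\mathbb R$. A prime now denotes $\partial_\theta$. Define
$$Z=\frac{\xi}{\sqrt{1+|\xi|^2}},\qquad u+iv=Z\phi(\theta),\qquad a=\frac{u'}{1+\epsilon u}.$$
Choose $L\ge1+\sup(|a|+|a'|)$, where the supremum is over $\theta$, $\xi$ and $\epsilon\le1/4$. On $[0,3]$ set
$$\kappa(\theta)=L\Big(1+\int_\theta^3\chi^2\Big),\qquad k=\kappa-a\ge1.$$
For $n\ge32L^2$ we have $L+a'+\epsilon(a^2-\kappa^2)\ge1/2$.

Work in the fast time $s=nt$, with independent Brownian motions $B^0,B^1,B^2$. The clock solves $d\theta=ds+g_2(\theta)\,dB^0$. While $\theta\in[0,3]$, the variable $\xi$ is constant and
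$$d\eta=\Big(\frac{k'}k+\epsilon\kappa\chi^2\Big)\eta\,ds+\chi\sqrt{L+a'+\epsilon(a^2-\kappa^2)}\;dB^1. \tag{10}$$
While $\theta\in[3,8]$,
$$dz=-g_1(\theta)\big(|z|^{-1/2}+|z|^{1/2}\big)z\,ds+g_3(\theta)\operatorname{diag}\big(1,1,\sqrt{\kappa(0)}\big)\,dB^2.$$
The last drift is set to zero at $z=0$. It is continuous and monotone, and it acts only when there is no noise. All other coefficients are smooth. Solutions are therefore global and pathwise unique.

Since $\int_0^\infty(r^{1/2}+r^{3/2})^{-1}dr=\pi<4$, every passage through $[4,5]$ sends $z$ to zero. So at the start of each passage through $[0,3]$, the variables $\xi\sim N(0,I_2)$ and $\eta\sim N(0,\kappa(0))$ are independent of each other, of the clock and of earlier passages. We call these passages *active windows*.

Define
$$Y_1=a-\lambda(\theta),\qquad Y_2^\pm=\chi\eta\pm(v'-\epsilon av),\qquad Y^\pm=(Y_1,Y_2^\pm,\theta,\xi,\eta),$$
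with the circle embedded in $\mathbb R^2$. The first two coordinates are smooth functions of the others. Itô's formula therefore gives an equation of the form (2).

**Step 2: Mixing and stationarity.** The clock is a Feller process that does not depend on $n$. By the support theorem, from any starting point it lies in $(5.25,5.75)$ at time $10$ with positive probability. By compactness, this probability is bounded below. The clock is nondegenerate near that interval, so it satisfies Doeblin's condition.

Couple two clocks until they meet, and use the same noises afterwards. The next full passage through $[4,5]$ makes the two states equal. The waiting time for this passage has an exponential tail, because the lifted clock is $s$ plus a martingale with bounded diffusion coefficient. This proves (3) with $M$ independent of $n$. From now on $Y^\pm$ is stationary.

Along a path, $\int a\,dt$ is an increment of $\log(1+\epsilon u)$ and so is bounded. Each lap spends fast time at least $2$ in $[4,7]$, and exactly $5$ elsewhere. Hence $\int_r^tY_1\le C-\frac27(t-r)$. With $W$ independent of $Y^\pm$, define
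$$X_t^\pm=\int_{-\infty}^t\exp\Big(\int_r^tY_1\Big)\big(Y_2^\pm(r)\,dr+dW_r\big). \tag{11}$$

The variance of $\eta$ in an active window is computed in Step 3 and is bounded uniformly in $n$. So (11) is a stationary solution of (1), and the second moments in (i) are bounded. The system is ergodic because it is a factor of the mixing process formed by $Y^\pm$ and the increments of $W$.

The process $Y_1$ is bounded and Lipschitz in time. The process $Y_2^\pm$ vanishes outside the active windows. It is an Itô process with a bounded diffusion coefficient, and its values and drift are sub-Gaussian. Thus Assumption 3.1 holds, and (i) is proved.

**Step 3: Equality of the slow laws.** Consider one active window, taken to be $0\le t\le3\epsilon$ with $\theta=nt$. Fix the initial value $X_0=x$. Let $B$ be a Brownian motion independent of $Z$, and solve
$$d\widetilde X=\kappa\chi G\,dt+dB,\qquad dG=\chi\,d\widetilde X,\qquad \widetilde X_0=x,\quad G_0=0.$$
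On $[\epsilon,2\epsilon]$ the difference $\widetilde X-G$ is constant. Call its value $\zeta$, and set
$$\widehat X^\pm=\widetilde X+\epsilon(\zeta u\pm v)=\widetilde X+\epsilon\operatorname{Re}\big[(\zeta\mp i)Z\phi\big].$$
Both $\widetilde X$ and $\zeta$ are functions of $B$. Conditioning on $B$ and rotating $Z$ shows that $\widehat X^+$ and $\widehat X^-$ have the same law.

We now show that $\widehat X^\pm$ has the law of $X^\pm$ on the window. On $[\epsilon,2\epsilon]$ we have $a\widehat X^\pm=aG+\zeta u'\pm\epsilon av$. Elsewhere $a=u=v=0$. Therefore
$$d\widehat X^\pm=\big(a\widehat X^\pm\pm(v'-\epsilon av)\big)dt+d\Xi,\qquad d\Xi=k\chi G\,dt+dB.$$
The process $X^\pm$ solves the same equation with $W+\int\chi\eta\,dt$ in place of $\Xi$. Given $Z$, both driving processes are centered Gaussian. It is therefore enough to compare their covariances.

Put $e_t=\exp\int_0^t\kappa\chi^2\,dr$ and $\nu_t=\operatorname{Var}G_t$. Then
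$$G_t=e_t\int_0^t\frac{\chi_r}{e_r}\,dB_r,\qquad \dot\nu=2\kappa\chi^2\nu+\chi^2.$$
So for deterministic $f$,
$$\operatorname{Var}\Big(\int f\,d\Xi\ \Big|\ Z\Big)=\int f^2\,dt+2\iint_{r<t}f_rf_t\,\chi_r\chi_t\;k_t\frac{e_t}{e_r}(1+k_r\nu_r)\,dr\,dt. \tag{12}$$

Since $\chi=1$ on the support of $a$, equation (10) reads in slow time
$$d\eta=\big(\dot k/k+\kappa\chi^2\big)\eta\,dt+\big(-\dot k+\chi^2(a^2-\kappa^2)\big)^{1/2}d\widetilde B .$$
The conditional variance $P$ of $\eta$ therefore solves
$$\dot P=2\big(\dot k/k+\kappa\chi^2\big)P-\dot k+\chi^2(a^2-\kappa^2),\qquad P_0=k_0.$$
The identity $2\kappa k+a^2-\kappa^2=k^2$ shows that $P=k+k^2\nu$ is the solution. Hence, for $r<t$,
$$\operatorname{Cov}(\eta_r,\eta_t\mid Z)=\frac{k_te_t}{k_re_r}P_r=k_t\frac{e_t}{e_r}(1+k_r\nu_r).$$
So (12) is also the conditional variance of $\int f\,(dW+\chi\eta\,dt)$. Thus $X^+$ and $X^-$ have the same law on an active window, for every initial value.

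Now condition on the whole clock. The variables that drive different windows are independent, and between windows the two slow equations coincide. So the two solutions started from zero at the beginning of any window have the same law. Letting that window recede to $-\infty$ gives the solutions (11), and proves (ii).

**Step 4: The averaged drifts.** The clock makes $1/8$ of a lap per unit of fast time on average, and it has unit speed on $[0,3]$. Its stationary density there is thus $1/8$. Since $\int_0^3a\,d\theta=0$, we get $\mathbb EY_1=-\mathbb E\lambda(\theta)=:-\bar\lambda$.

Next, $\eta$ is centered given $Z$, and $\int_0^3v'\,d\theta=0$. The curve $u+iv$ runs once counterclockwise around the disc $D_Z$ with center $-Z$ and radius $|Z|$. By Green's theorem,
$$\mathbb EY_2^\pm=\mp\frac\epsilon8\,\mathbb E\oint\frac{v\,du}{1+\epsilon u}=\pm\frac\epsilon8\,\mathbb E\iint_{D_Z}\frac{du\,dv}{1+\epsilon u}=:\pm\frac{c_n}n .$$
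Since $|u|\le2$, we have $c_n\to\frac\pi8\,\mathbb E|Z|^2>0$. This proves (iii). ∎

### A.6 Proof of Proposition 3.5

Work in one of the two systems, and put $f(x,y)=\phi(x)\cdot(b(x,y)-\bar b(x))$. Let $P_t$ be the transition kernel of $Y$, and define
$$f_t(x,y)=\int f(x,y')\,P_t(y,dy')=\int f(x,y')\,\big(P_t(y,\cdot)-\pi_0\big)(dy').$$
Cauchy–Schwarz with respect to $|P_t(y,\cdot)-\pi_0|$, together with (3) and the invariance of $\pi_0$, gives
$$\mathbb E\|f_t(\cdot,Y_0)\|_{C^2}^2\le Ce^{-nt/M}\|\phi\|_{C^2}^2.$$

Conditionally on $Y$, apply Itô's formula to $f(X_r,Y_0)$ for $r\in[-S,0]$. Taking expectations and using the Markov property gives
$$\mathbb Ef(X_0,Y_0)=\mathbb Ef_S(X_{-S},Y_{-S})+\int_0^S\mathbb E\Big[\big(\tfrac12\Delta_xf_t+b\cdot\nabla_xf_t\big)(X_{-t},Y_{-t})\Big]dt.$$
Letting $S\to\infty$ yields $|\mathbb Ef(X_0,Y_0)|\le C\|\phi\|_{C^2}/n$.

Finally,
$$\mathbb E[\phi(X_0)\cdot b(X_0,Y_0)]=\mathbb E\int_0^1\phi(X_t)\cdot dX_t$$
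depends only on the law of $X$. Subtracting the estimates for the two systems proves the proposition. ∎
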